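\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{Sharp Rank Bounds for the Optimal Control of Dissipative
Bilinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stefanatos and Khaneja reduced optimal transfer in a class of
dissipative bilinear systems with $n$ sites to a semidefinite
program, and conjectured that it always has a solution of rank one.
We disprove the conjecture for every $n\geq4$ and show that the
worst-case rank is exactly $\lfloor(\sqrt{8n-7}-1)/2\rfloor$. No
approximation is possible below this rank. There are systems whose
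optimal transfer is arbitrarily close to complete, while controls
of smaller rank, even concatenated a prescribed number of times,
transfer arbitrarily little. The rank bound for band matrices is
also sharp in large enough dimension, and bounded rank suffices on
a family of coupling graphs exactly when its treewidth is bounded.
On trees the conjecture can be repaired: $\lfloor n/2\rfloor$
constant pieces give an optimal control, and this number is sharp
for chains. For $n\geq4$, no other connected graph admits a bound
on the number of pieces.
\end{abstract}

\section{Introduction and Statement of the Problem}

We begin with a chain of four sites. Let $x,y\in\R^4$ obey
\begin{equation}\label{system}
\dot x=-Vy,\qquad \dot y=Vx+Ay,
\end{equation}
where the diagonal matrix $V(t)$ is the control and
\begin{equation}\label{chain}
A=\begin{bmatrix}-\xi&-1&0&0\\1&-\xi&-J&0\\
0&J&-\xi&-1\\0&0&1&-\xi\end{bmatrix},
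\qquad \xi>0,\quad J\geq1 .
\end{equation}
Here $\xi$ is a relaxation rate and $1,J,1$ are coupling constants.
Call $p_i=x_i^2+y_i^2$ the population of site $i$. If
$p(0)=(1,0,0,0)^T$, how much population can be brought to the last
site?

Since $\dot p_i=2y_i(Ay)_i$, the control acts on $p$ only through
$y$. Following Stefanatos and Khaneja \cite{SK}, we take this
vector as a new control $m$ and study
\begin{equation}\label{reduced}
\dot p_i=2m_i(Am)_i .
\end{equation}
They normalize $|m|=1$ by a change of time. It is convenient here
to leave the length free. A constant $m$ corresponds to a feedback
law that holds the ratios $y_i/y_j$ fixed. For two sites with unit
coupling such a law is optimal \cite{KRLG,SK}. It transfers the
fraction $\eta^2$ of the population, where
\begin{equation}\label{eta}
\eta=\sigma-\xi,\qquad \sigma=\sqrt{1+\xi^2}.
\end{equation}
Three such transfers in succession bring at least $\eta^6$ to the
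end of our chain.

Now try a single constant $m$, scaled to act for unit time. The
amounts that cross the three bonds are $f_1=2m_1m_2$,
$f_2=2Jm_2m_3$ and $f_3=2m_3m_4$. The final populations are
nonnegative, so $f_1\geq f_2\geq f_3\geq p_4$ and
$2\xi|m|^2\leq1$. If $p_4>0$, it follows that
\begin{displaymath}
p_4\leq\frac{f_1f_3}{f_2}=\frac{2m_1m_4}{J}\leq\frac1{2\xi J}.
\end{displaymath}
For $\xi=10^{-2}$ and $J=10^4$, more than $94\%$ of the population
can be transferred, but no constant law transfers more than
$0.5\%$.

This example leads us to ask how complicated a good control must be
in general. From now on a \emph{system} is (\ref{reduced}) with a
real $n\times n$ matrix $A$ such that $A+A^T\prec0$ and $A$ is
irreducible. The latter means that the digraph with an arc $j\to i$
whenever $a_{ij}\neq0$ is strongly connected. The \emph{coupling
graph} joins $i\neq j$ when $a_{ij}$ or $a_{ji}$ is nonzero.

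\begin{problem}\label{control}
Given a system and $p(0)\geq0$, choose a time $T$ and a bounded
measurable control $m$ with $p(t)\geq0$ on $[0,T]$, so as to make
the gain $p_n(T)-p_n(0)$ as large as possible.
\end{problem}

For a symmetric matrix $M$ define the vector $q(M)=q^A(M)$ by
$q_i(M)=2\sum_ja_{ij}M_{ij}$. Then $p(T)=p(0)+q(M)$ with
$M=\int_0^Tmm^Tdt$. The \emph{rank} of the control is the rank of
$M$, that is, the number of independent directions it uses. By
\cite{SK}, the value of Problem \ref{control} is
\begin{equation}\label{sdp}
\E=\max\{q_n(M):\ M\succeq0,\ p(0)+q(M)\geq0\}.
\end{equation}

\begin{problem}\label{restricted}
Let $\E_{k,N}$ be the maximum of $q_n(M_1+\dots+M_N)$ over matrices
$M_l\succeq0$ of rank at most $k$ such that
\begin{displaymath}
p(0)+q(M_1+\dots+M_l)\geq0,\qquad l=1,\dots,N.
\end{displaymath}
For which $k$ and $N$ must $\E_{k,N}$ equal $\E$, or at least a
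fixed fraction of $\E$?
\end{problem}

The number $\E_{k,N}$ bounds the gain of every control made of $N$
consecutive pieces of rank at most $k$. Taking $m=y$, it also
bounds the gain along the corresponding trajectories of
(\ref{system}). In particular $\E_{k,1}$ is the value of
(\ref{sdp}) under a rank constraint, and $\E_{1,N}$ is the best
gain with $N$ constant pieces.

Stefanatos and Khaneja proved that (\ref{sdp}) has a solution of
rank at most $\lfloor(\sqrt{8n+1}-1)/2\rfloor$. They obtained rank
at most one for $n\leq3$, and rank at most $r$ when $A$ is
\emph{$r$-diagonal}, meaning $a_{ij}=0$ for $|i-j|\geq r$. On
numerical grounds they conjectured that rank one always suffices
\cite[Conjecture 1]{SK}. The chain (\ref{chain}) refutes this. Our
main result is that the exact answer is
\begin{displaymath}
\rho(n)=\left\lfloor\frac{\sqrt{8n-7}-1}{2}\right\rfloor
=\max\Big\{r:\ \frac{r(r+1)}2\leq n-1\Big\},
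\end{displaymath}
and that for $n\geq4$ one can have $\E\geq1-\epsilon$ together with
$\E_{\rho(n)-1,N}\leq\epsilon$, for any given $\epsilon>0$ and $N$.
So their general bound can be lowered by one when $n$ is a
triangular number, and cannot be lowered otherwise.

Later work on spin chains \cite{SGK} and on chains of decaying
levels \cite{YKST} concerns the attainable efficiency. We know of
no earlier counterexample to the conjecture. The upper bounds on
the rank used here are standard \cite{Barvinok,Pataki,LV}. The
closest precedents for our lower bounds are the small examples
separating the structured singular value from its convex bound
\cite{PD,Troeng}. They use linear equations whose only semidefinite
solutions are multiples of one matrix of rank two or three. We
borrow this device. What we add is its realization, at every rank,
by dissipative matrices of limited size or prescribed sparsity, and
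its conversion into an almost total loss of transfer in fixed
dimension.

Section \ref{reduction} gives this conversion. Section \ref{ranks}
applies it to general matrices, band matrices and arbitrary
coupling graphs. Section \ref{switchings} counts constant pieces.
Section \ref{examples} examines uniform relaxation, the case to
which the examples of \cite{SK} belong.

\section{\label{reduction}Reduction to a Lossless Subsystem}

We write $\langle X,Y\rangle=\tr(XY)$ for symmetric matrices, $X_U$
for the principal submatrix on a set $U$, $e_i$ for the coordinate
vectors and $\mathbf1$ for the vector of ones. Vectors $z_i$ with
$X_{ij}=z_i\cdot z_j$ are called Gram vectors of $X\succeq0$. We
often use the identity
\begin{equation}\label{loss}
\sum_iq^A_i(M)=\langle A+A^T,M\rangle .
\end{equation}
It bounds the trace of feasible matrices, so the maxima $\E$ and
$\E_{k,N}$ exist.

The first lemma is essentially contained in \cite{SK}. We include a
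proof because our initial states lie on the boundary of the
orthant.

\begin{lemma}\label{basic}
The supremum in Problem \ref{control} is $\E$. Every maximizer $M$
of (\ref{sdp}) satisfies
\begin{equation}\label{equalities}
q_i(M)=-p_i(0),\qquad i<n,
\end{equation}
and its range contains no coordinate vector.
\end{lemma}

\begin{proof}
Suppose $p\geq0$, $p_j>0$ and $a_{ij}\neq0$ with $i\neq j$. Apply
$m=e_j+\theta e_i$ for a short time, where $\theta$ is small and
has the sign of $a_{ij}$. This raises $p_i$, keeps $p_j$ positive
and changes no other population.

If (\ref{equalities}) failed at some site, such steps along a
shortest directed path from that site to $n$ would improve $M$. If
$e_i$ were in the range of $M$, then $M-\theta e_ie_i^T\succeq0$
for small $\theta>0$. Since $a_{ii}<0$, this change raises $q_i$
and no other coordinate of $q$ changes. That contradicts optimality
if $i=n$, and (\ref{equalities}) if $i<n$.

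No control gains more than $\E$. For the converse we may assume
$p(0)\neq0$. The steps above reach strictly positive states
arbitrarily near $p(0)$. Given $0<\theta<1$, they therefore reach a
state $p'>(1-\theta)p(0)$. The segment from $p'$ to
$p'+(1-\theta)q(M)$ lies in the open orthant. Cycling rapidly
through the terms of a spectral decomposition of $(1-\theta)M$
follows it as closely as desired and reaches its end. Now let
$\theta\to0$.
\end{proof}

Since $\E\geq0$, it follows that (\ref{sdp}) has the same
maximizers as the program of \cite{SK}, whose constraints are
$M\succeq0$ and (\ref{equalities}).

Say that a matrix \emph{fits} a graph if its entries vanish at all
pairs of distinct nonadjacent vertices.

\begin{definition}
Let $U$ be a set of vertices of a graph $G$, and let $r\geq2$. A
\emph{lock of order $r$} on $U$ is a matrix $C\in\R^{U\times U}$,
fitting the induced subgraph, such that
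\begin{enumerate}
\item[(i)] $C+C^T\preceq0$;
\item[(ii)] $q^C(X^*)=0$ for some $X^*\succeq0$ whose entries are
all positive;
\item[(iii)] every nonzero $X\succeq0$ with $q^C(X)=0$ has rank at
least $r$.
\end{enumerate}
\end{definition}

Thus the sites of a lock can be kept active with no net change of
population, but only by using $r$ directions. Matrices as in (ii)
are familiar obstructions to diagonal Lyapunov stability
\cite{BBP}. We shall add a large multiple of a lock to an efficient
system. The idea that a strong coupling can freeze a transfer comes
from the quantum Zeno effect \cite{FP}. Here it freezes the
controls of low rank and leaves a good control untouched.

\begin{theorem}\label{amplify}
Let $G$ be a connected graph on $\{1,\dots,n\}$ and let $s\neq n$.
Suppose there is a lock of order $r$ on a set $U$ that contains
exactly one of $s$ and $n$. For every $0<\epsilon<1$ and every $N$,
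there is a system with coupling graph $G$ such that, for
$p(0)=e_s$,
\begin{equation}\label{gap}
\E\geq1-\epsilon,\qquad \E_{r-1,N}\leq\epsilon .
\end{equation}
\end{theorem}

\begin{proof}
Extend $X^*$ to an $n\times n$ matrix by repeating one of its Gram
vectors, and scale the result to have trace one. Call it $M^*$. Its
entries are positive. The vector
\begin{displaymath}
w=(1-\epsilon)e_n-e_s+\epsilon\,(M^*_{11},\dots,M^*_{nn})^T
\end{displaymath}
has sum zero, and $w_i>0$ for $i\neq s$. Take a spanning tree of
$G$ rooted at $s$. If $j$ is the parent of $i$, let
$F_{ij}=-F_{ji}>0$ be the sum of $w$ over the subtree of $i$. Add a
small circulation around the fundamental cycle of each remaining
edge. We obtain a skew matrix $F$ that fits $G$, is nonzero on
every edge, and satisfies $F\mathbf1=w$. Define $B$ by
\begin{displaymath}
b_{ii}=-\frac\epsilon2,\qquad
b_{ij}=\frac{F_{ij}}{2M^*_{ij}}\quad(i\neq j).
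\end{displaymath}
Then $B+B^T=-\epsilon I$ and $q^B(M^*)=(1-\epsilon)e_n-e_s$.

Extend $C$ by zeros and put $A=B+\Lambda C$ with $\Lambda>0$. Then
$A+A^T\preceq-\epsilon I$. For large $\Lambda$, both $a_{ij}$ and
$a_{ji}$ are nonzero on every edge, so $A$ is irreducible with
coupling graph $G$. Since $q^C(M^*)=0$, the matrix $M^*$ is
feasible and $\E\geq1-\epsilon$.

Let $\beta=2\sum_{i,j}|b_{ij}|$, so that
$\|q^B(Y)\|_1\leq\beta\tr Y$ for $Y\succeq0$. By (iii) and
compactness there is $\gamma>0$, depending only on $C$, such that
$\|q^C(X)\|_1\geq\gamma\tr X$ for every $X\succeq0$ on $U$ of rank
less than $r$.

Let $M_1,\dots,M_N$ be feasible for $\E_{r-1,N}$, with sum $S$. All
the intermediate states are nonnegative and have total population
at most one. Hence $\|q^A(M_l)\|_1\leq2$, and (\ref{loss}) gives
$\tr S\leq1/\epsilon$. From $\Lambda q^C=q^A-q^B$ we get
$\Lambda\gamma\tr (M_l)_U\leq2+\beta\tr M_l$. Summing over $l$,
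\begin{equation}\label{frozen}
\Lambda\gamma\tr S_U\leq2N+\beta\tr S .
\end{equation}

Let $W$ be whichever of $U$ and its complement contains $n$. Its
sites are initially empty, so $q^A_i(S)\geq0$ for $i\in W$. The
entries of $A$ inside $W$ contribute
$\langle(A+A^T)_W,S_W\rangle\leq0$ to the sum of these numbers.
Therefore
\begin{equation}\label{cut}
q^A_n(S)\leq\sum_{i\in W}q^A_i(S)
\leq2\sum_{i\in W,\ j\notin W}a_{ij}S_{ij}.
\end{equation}
In the last sum exactly one index lies in $U$. So $a_{ij}=b_{ij}$
and $|S_{ij}|^2\leq\tr S_U\tr S$. We conclude that
\begin{displaymath}
\E_{r-1,N}\leq
\beta\sqrt{\frac{2N+\beta/\epsilon}{\Lambda\gamma\epsilon}},
\end{displaymath}
which is at most $\epsilon$ for large $\Lambda$.
\end{proof}

Observe that a suitable $s$ exists whenever $U$ is a proper subset
of the vertices. Our locks all come from the next lemma. In the
rest of the paper $H=I+\mathbf1\mathbf1^T$, of size $r\times r$.

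\begin{lemma}\label{cycles}
Let $K$ be a matrix of rank $r$ whose rows $k_i^T$, $i\in U$, are
nonzero vectors in $\R^r$ with nonnegative entries. Put
$X^*=KHK^T$. Let $R\succeq0$ fit the subgraph induced on $U$, with
$RK=0$, and fix a family of vertex-disjoint cycles in this
subgraph. Suppose that every $X\succeq0$ satisfying
\begin{equation}\label{rigid}
RX=0,\qquad X_{ij}/X^*_{ij}\ \text{is constant on the edges of each
cycle}
\end{equation}
is a multiple of $X^*$. Then there is a lock of order $r$ on $U$.
\end{lemma}

\begin{proof}
The matrix $X^*$ has rank $r$ and positive entries. Orient the
cycles, and write $i^+$ and $i^-$ for the successor and predecessor
of $i$. Let $\Omega_{i^+i}=-\Omega_{ii^+}=1/X^*_{ii^+}$, with all
other entries zero, and put $C=\Omega-R$. Then $C+C^T=-2R$. If
$X\succeq0$ and $q^C(X)=0$, then (\ref{loss}) gives
$\langle R,X\rangle=0$, hence $RX=0$. When $RX=0$, we have
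$q^C_i(X)=0$ off the cycles and
\begin{displaymath}
q^C_i(X)=2\left(\frac{X_{ii^-}}{X^*_{ii^-}}
-\frac{X_{ii^+}}{X^*_{ii^+}}\right)
\end{displaymath}
on them. So $q^C(X)=0$ is equivalent to (\ref{rigid}). This proves
(ii) and (iii).
\end{proof}

\section{\label{ranks}Sharp Bounds on the Rank of the Solutions}

We first allow arbitrary couplings.

\begin{theorem}\label{main}
For $n\geq2$, the program (\ref{sdp}) always has a maximizer of
rank at most $\rho(n)$. For every $n\geq4$, $0<\epsilon<1$ and $N$,
there is a system with $n$ sites such that, for $p(0)=e_1$,
\begin{displaymath}
\E\geq1-\epsilon,\qquad\E_{\rho(n)-1,N}\leq\epsilon .
\end{displaymath}
\end{theorem}

\begin{proof}
The first assertion is the argument of Barvinok and Pataki
\cite{Barvinok,Pataki}. Let $M=YY^T$ be a maximizer of least rank
$r$, where $Y$ has $r$ columns. If $r(r+1)/2>n-1$, some symmetric
$Z\neq0$ satisfies $q_i(YZY^T)=0$ for all $i<n$. The matrices
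$Y(I+tZ)Y^T$ satisfy (\ref{equalities}) and are semidefinite for
small $|t|$, so optimality forces $q_n(YZY^T)=0$. Choosing $t$ with
$I+tZ$ semidefinite and singular gives a maximizer of lower rank, a
contradiction.

For the second assertion let $r=\rho(n)\geq2$ and $\nu=r(r+1)/2$,
so that $3\leq\nu\leq n-1$. Form an auxiliary graph whose vertices
are vectors in $\R^r$, starting from the complete graph on
$e_1,\dots,e_r$.
\begin{itemize}
\item If $r$ is odd, add a loop at every vertex.
\item If $r$ is even, add for each $a\leq r/2$ the vertex
$e_{2a-1}+e_{2a}$, joined to $e_{2a-1}$ and to $e_{2a}$.
\end{itemize}
In both cases the graph is connected, has $\nu$ edges and has even
degrees. Moreover, a symmetric $Z$ with $u^TZv=0$ for all edges
$uv$ must vanish. Indeed, the complete graph gives the off-diagonal
entries, and the added edges then give the diagonal.

Let $k_1,\dots,k_\nu,k_1$ be the successive vertices of an Euler
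tour. In the complete graph on $\{1,\dots,n\}$ take
$U=\{1,\dots,\nu\}$ and the single cycle $1,2,\dots,\nu,1$. Let $R$
be the orthogonal projector whose kernel is the range of $K$. If
$X$ satisfies (\ref{rigid}), then $X=KZK^T$ with $Z$ symmetric, and
there is a constant $c$ with $k_i^T(Z-cH)k_{i+1}=0$ for all $i$
modulo $\nu$. Hence $Z=cH$. Lemma \ref{cycles} gives a lock of
order $r$, and Theorem \ref{amplify} applies with $s=1$.
\end{proof}

\begin{remark}
These examples fill a set of matrices with nonempty interior.
Indeed, $\E_{k,N}$ is upper semicontinuous in $A$ by compactness.
Also $\E$ is lower semicontinuous, because the proof of Lemma
\ref{basic} gives nearly optimal matrices with $p(0)+q(M)>0$. So an
example for $\epsilon/2$ has a neighborhood of examples for
$\epsilon$.
\end{remark}

We show next that the bound $r$ for $r$-diagonal matrices
\cite[Proposition 3]{SK} cannot be lowered. The case $r=2$, for
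every $n\geq4$, follows from Proposition \ref{longchain} below.

\begin{theorem}\label{band}
Let $r\geq3$ and $n\geq18r^2$. For every $0<\epsilon<1$ and $N$,
there is a system with an $r$-diagonal $n\times n$ matrix that
satisfies (\ref{gap}) for $p(0)=e_1$.
\end{theorem}

\begin{proof}
Put $d=r-1$ and $L=9r$. Let $G$ join $i$ and $j$ when
$0<|i-j|\leq d$, and let $U=\{1,\dots,2Ld\}$, which omits $n$.
Color the first half of $U$ periodically by $1,2,\dots,d$, and the
second half periodically by $r,2,\dots,d$. Put $k_i=e_a$ when $i$
has color $a$. Each color class is a path in $G$ with steps of
length $d$. Let $R$ be the Laplacian of the union of these paths.
Then $RX=0$ means that $X=KZK^T$, with $Z$ indexed by colors.

Our cycles will be triangles. The first has vertices $(L-1)d+1$,
$(L-1)d+2$ and $Ld+1$, of colors $1,2,r$. Then, for each ordered
pair $(a,b)$ of distinct colors with $\{a,b\}\neq\{1,r\}$, we
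choose a triangle $i<j<i+d$ with colors $a,b,a$. These triangles
can be chosen disjoint, one at a time. Some half of $U$ contains
both colors and offers $L-1$ candidates. At most $3d$ vertices of
each of the two colors have already been used. A used vertex of
color $a$ excludes at most two candidates, and one of color $b$ at
most one. So at most $9d<L-1$ candidates are excluded.

Under (\ref{rigid}), the triangle for $(a,b)$ gives
$Z_{aa}/H_{aa}=Z_{ab}/H_{ab}$. Color $2$ is paired in both orders
with every other color, so all these ratios have one value $c$. The
first triangle gives $Z_{1r}/H_{1r}=c$ as well. Thus $Z=cH$, and
Lemma \ref{cycles} and Theorem \ref{amplify} apply.
\end{proof}

To treat general coupling graphs we need two known results.

\begin{lemma}\label{known}
(a) If $G$ has treewidth $t$ and $M\succeq0$, then some
$M'\succeq0$ of rank at most $t+1$ agrees with $M$ on the diagonal
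and on the edges of $G$.

(b) For every $L$, each graph of sufficiently large treewidth has
the $L\times L$ square grid as a minor.
\end{lemma}

\begin{proof}
For (a) see \cite[Lemma 3]{LV}, and for (b) see \cite{RS}.
\end{proof}

The triangular array in the next proof is modeled on Colin de
Verdi\`ere's planar examples of large corank \cite{CdV}.

\begin{theorem}\label{grid}
Let $r\geq2$, and let $G$ be connected with the $4r\times4r$ grid
as a minor. There is a site $s$ such that, for every $0<\epsilon<1$
and $N$, some system with coupling graph $G$ satisfies (\ref{gap})
for $p(0)=e_s$.
\end{theorem}

\begin{proof}
We build a pyramid of $4\times4$ bricks in the grid, whose rows and
columns are numbered from zero. For $0\leq h<r$ and
$1\leq a\leq r-h$, the brick $(a,h)$ has first row $4h$ and first
column $4(a-1)+2h$. For each pair of touching bricks choose a unit
square with two vertices in each brick. For bricks in the same
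layer use the two middle rows. For bricks in consecutive layers
there is only one choice. These squares are disjoint.

A minor model represents the grid vertices by disjoint connected
sets in $G$. Each brick then becomes a connected set, and the
chosen squares lift to disjoint cycles. Each cycle has an edge
inside each of its two bricks and an edge between them. Let $U$ be
the union of the bricks. It is a proper subset, since the pyramid
misses the upper corners of the grid. Let $R$ be the sum of the
Laplacians of the subgraphs induced on the bricks. To every vertex
of brick $(a,h)$ assign the vector $g_{a,h}\in\R^r$ defined by
\begin{displaymath}
g_{a,0}=e_a,\qquad g_{a,h+1}=g_{a,h}+g_{a+1,h}.
\end{displaymath}

Suppose $X\succeq0$ satisfies (\ref{rigid}). Its Gram vectors take
a single value $z_{a,h}$ on each brick. Because the pyramid is
connected, the cycles give one constant $c$ such that
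$z_\alpha\cdot z_{\alpha'}=c\,g_\alpha^THg_{\alpha'}$ whenever the
bricks $\alpha,\alpha'$ coincide or touch. The bricks $(a,h)$,
$(a+1,h)$ and $(a,h+1)$ touch pairwise. Expanding the square
therefore gives $|z_{a,h+1}-z_{a,h}-z_{a+1,h}|^2=0$. Hence
$X=KZK^T$, where $Z$ is the Gram matrix of the bottom layer.
Finally,
\begin{displaymath}
g_{a,h}^T(Z-cH)g_{a,h}=0,\qquad
g_{a,h}=\sum_{j=0}^h\binom hj e_{a+j},
\end{displaymath}
and induction on $h$ yields $(Z-cH)_{a,a+h}=0$. So $X=cX^*$. Apply
Lemma \ref{cycles} and Theorem \ref{amplify}.
\end{proof}

\begin{corollary}
Fix a family of connected graphs. Consider all systems whose
coupling graph is in the family, with all initial states. The
following are equivalent.
\begin{enumerate}
\item[(a)] The family has bounded treewidth.
\item[(b)] There is $k$ such that always $\E_{k,1}=\E$.
\item[(c)] There are $k$, $N$ and $c>0$ such that always
$\E_{k,N}\geq c\,\E$.
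\end{enumerate}
\end{corollary}

\begin{proof}
The vector $q(M)$ depends only on the entries of $M$ on the
diagonal and the edges. So (a) implies (b) by Lemma
\ref{known}(a), and (b) clearly implies (c). If (a) fails, Lemma
\ref{known}(b) and Theorem \ref{grid}, with $r=k+1$ and small
$\epsilon$, contradict (c).
\end{proof}

For instance, on the $L\times L$ square lattice the worst-case rank
lies between $\lfloor L/4\rfloor$ and $L+1$. Nearest-neighbor
couplings in the plane already require rank of order $\sqrt n$.

\section{\label{switchings}Remarks on the Number of Switchings}

The conjecture asked for an optimal control with one constant
piece. On a tree a few pieces are enough, and each site needs to be
switched only once.

\begin{theorem}\label{tree}
If the coupling graph is a tree, then for every $p(0)\geq0$ the
gain $\E$ is attained by a control with at most
$\lfloor n/2\rfloor$ constant pieces. Each component of this
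control keeps one value until it is switched off for good.
\end{theorem}

\begin{proof}
Root the tree at $n$ and let $i'$ denote the parent of $i$. Choose
a maximizer $M$ with the fewest nonzero diagonal entries. We may
assume $M\neq0$. Call $i$ active if $M_{ii}>0$. Every active
$i\neq n$ satisfies
\begin{equation}\label{inflow}
a_{i'i}M_{ii'}>0 .
\end{equation}
Otherwise replace the rows and columns of the subtree of $i$ by
zeros. This makes $q$ vanish on the subtree and lowers it nowhere
else, so it gives a maximizer with fewer active sites. In
particular the parent of an active site is active.

For active sites define
\begin{displaymath}
\tau_n=1,\qquad
\tau_i=\tau_{i'}\frac{M_{ii'}^2}{M_{ii}M_{i'i'}}\in(0,\tau_{i'}],
\qquad c_i=\pm\sqrt{M_{ii}/\tau_i}.
\end{displaymath}
Choose the signs, starting from the root, so that $c_ic_{i'}$ has
the sign of $M_{ii'}$. Put $m_i(t)=c_i$ for $0\leq t<\tau_i$ and
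$m_i(t)=0$ afterwards. For inactive sites put $m_i=0$. The matrix
$M'=\int_0^1mm^Tdt$ agrees with $M$ on the diagonal and on the
edges, since $c_ic_{i'}\tau_i=M_{ii'}$. Thus $q(M')=q(M)$.

We must check that $p_i(t)\geq0$ for active $i$. On $[0,\tau_i)$
the site $i$ and its parent, if any, are both on. So $\dot p_i$
changes only when a child $j$ is switched off. It then drops by
$2a_{ij}c_ic_j$, which is positive by (\ref{inflow}). Hence $p_i$
is concave on $[0,\tau_i]$ and constant afterwards. Its initial and
final values are nonnegative, so it is nonnegative throughout.

The number of pieces is the number of distinct times $\tau_i$. For
each such time $\tau$, the jump $\sum_{\tau_i=\tau}c_ie_i$ lies in
the range of the maximizer $M'$. By Lemma \ref{basic} it involves
at least two sites. There are therefore at most
$\lfloor n/2\rfloor$ such times.
\end{proof}

One piece fewer may be useless.

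\begin{proposition}\label{longchain}
Let $n\geq4$ and $h=\lfloor n/2\rfloor$. Extend the chain
(\ref{chain}) to $n$ sites, with couplings $1,J,1,J,\dots$, and let
$p(0)=e_1$. Then
\begin{displaymath}
\E\geq\eta^{2(n-1)},\qquad \E_{1,h-1}\leq\frac{h-1}{\sqrt{2\xi J}}.
\end{displaymath}
Taking $\xi$ small and then $J$ large makes these bounds
arbitrarily close to $1$ and $0$.
\end{proposition}

\begin{proof}
The first bound comes from successive two-site transfers. For the
second, consider one piece $M_l=mm^T$, and let
$f_i=2a_{i+1,i}m_im_{i+1}$. During this piece the total population
to the right of the bond $\{i,i+1\}$ rises by at most $f_i$, and
the total to its left by at most $-f_i$. Hence $|f_i|\leq1$. Also
$2\xi|m|^2\leq1$. For odd $i\leq n-3$ we get
\begin{displaymath}
|f_if_{i+2}|=\frac{2|m_im_{i+3}|}{J}\,|f_{i+1}|\leq\frac1{2\xi J}.
\end{displaymath}
So one of $f_i,f_{i+2}$ is at most $\theta=(2\xi J)^{-1/2}$.

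Let $P_j=\sum_{i\geq2j}p_i$ for $1\leq j\leq h$. A piece raises
$P_j$ by at most $f_{2j-1}$, and $P_{j+1}\leq P_j$ at all times.
Therefore $P_{j+1}$ after a piece exceeds $P_j$ before it by at
most $\theta$. Initially $P_1=0$. After $h-1$ pieces,
$p_n\leq P_h\leq(h-1)\theta$.
\end{proof}

For $n\geq4$, trees are the only graphs on which the number of
pieces is bounded.

\begin{theorem}\label{nontree}
Let $G$ be a connected graph on $n\geq4$ vertices that is not a
tree. For every $N$ there are a system with coupling graph $G$ and
an initial state $e_s$ for which $\E_{1,N}<\E$. If $G$ is not
itself a cycle, one can have $\E\geq1-\epsilon$ and
$\E_{1,N}\leq\epsilon$ for any given $0<\epsilon<1$.
\end{theorem}

\begin{proof}
Every cycle carries a lock of order two. For a triangle this is the
case $r=2$ of the construction in Theorem \ref{main}. Split a
longer cycle into two paths $P,Q$ with at least two vertices each.
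Put $k_i=e_1$ on $P$ and $k_i=e_2$ on $Q$, and let $R$ be the
Laplacian of the two paths. The cycle has edges within $P$, within
$Q$ and between them, so (\ref{rigid}) forces $X=cX^*$.

If $G$ is not itself a cycle, some cycle misses a vertex, because a
chord shortens a Hamiltonian cycle. Theorem \ref{amplify} then
gives the claim.

Now let $G$ be a cycle, split as above with $s\in P$ and $n\in Q$.
Form $A=B+\Lambda C$ as in Theorem \ref{amplify}, with $U$ the
whole vertex set. The proofs of $\E\geq1-\epsilon$ and of
(\ref{frozen}) are unchanged. Suppose that $N$ constant pieces,
with sum $S$, gain at least $1-\epsilon$. For
$\Lambda\geq2\beta/\gamma$, (\ref{frozen}) and (\ref{loss}) give
\begin{displaymath}
\Lambda\tr S\leq4N/\gamma,\qquad
2\Lambda\langle R,S\rangle\leq\epsilon .
\end{displaymath}
Let $ij$ and $uv$ be the two edges between the paths, with
$i,u\in P$. In terms of Gram vectors of $S$, the Cauchy--Schwarz
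inequality along the paths yields
\begin{displaymath}
|S_{ij}-S_{uv}|\leq(|z_i-z_u|+|z_j-z_v|)\sqrt{\tr S}
\leq\sqrt{n\langle R,S\rangle\tr S}.
\end{displaymath}
The oriented cycle crosses these edges in opposite directions, and
$X^*=1$ on both. So (\ref{cut}) with $W=Q$ gives
\begin{displaymath}
1-\epsilon\leq\beta\tr S+2\Lambda|S_{ij}-S_{uv}|
\leq\frac{4N\beta}{\gamma\Lambda}
+\sqrt{\frac{8nN\epsilon}{\gamma}} .
\end{displaymath}
Since $\gamma$ does not depend on $\epsilon$, this fails when we
take $\epsilon$ small and then $\Lambda$ large.
\end{proof}

\section{\label{examples}Examples with Uniform Relaxation}

Our locks use off-diagonal entries of $A+A^T$, that is, correlated
relaxation. We now examine what remains when $A+A^T=-2\xi I$. The
numbers in (\ref{eta}) satisfy
\begin{displaymath}
\xi+\eta=\sigma,\qquad 1-\eta^2=2\xi\eta,\qquad
1-\xi\eta=\sigma\eta .
\end{displaymath}

We first solve the chain (\ref{chain}) with $p(0)=e_1$ and
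$J>\sigma$. If $z_i$ are Gram vectors of $M$, then
\begin{displaymath}
\eta^4q_1+\eta^2(q_2+q_3)+q_4
=-2\xi\left(\eta^2|z_2-\eta z_1|^2+|z_4-\eta z_3|^2\right).
\end{displaymath}
Under (\ref{equalities}) this gives $q_4\leq\eta^4$, with equality
exactly when $z_2=\eta z_1$ and $z_4=\eta z_3$. In that case
(\ref{equalities}) becomes
\begin{displaymath}
|z_1|^2=\frac1{2\sigma},\qquad z_1\cdot z_3=\frac\eta{2J},\qquad
|z_3|^2=\frac{\eta^2}{2\sigma}.
\end{displaymath}
Such vectors exist and make an angle with cosine $\sigma/J<1$.
Hence $\E=\eta^4$, and the maximizer is unique and has rank two.
This already happens for $\xi=1$, $J=2$. The optimal control of
Theorem \ref{tree} is
\begin{displaymath}
\sqrt{2\sigma}\,m(t)=
\begin{cases}
(J/\sigma,\ \eta J/\sigma,\ \eta,\ \eta^2)^T,&0\leq t<\sigma^2/J^2,\\
(0,\ 0,\ \eta,\ \eta^2)^T,&\sigma^2/J^2\leq t<1 .
\end{cases}
\end{displaymath}

The next example shows that uniform relaxation does not lower the
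rank needed for exact optimality.

\begin{proposition}\label{uniform}
For every $n\geq4$ and $\xi>0$, there are a system with
$A+A^T=-2\xi I$ and an initial state $p(0)\geq0$ for which
(\ref{sdp}) has a unique maximizer, of rank $\rho(n)$.
\end{proposition}

\begin{proof}
Let $r=\rho(n)$. We divide the sites into collectors and emitters.
The collectors are $h_1,\dots,h_r$, with $h_r=n$. For
$1\leq a\leq b<r$ there is an emitter $(a,b)$ of color $b$. The
remaining $n-r(r+1)/2\geq1$ sites are emitters of color $r$. Let
$s_b$ be the number of emitters of color $b$. By a coupling of
strength $g$ from $i$ to $j$ we mean $a_{ji}=-a_{ij}=g$. Put
$-\xi$ on the diagonal, and couple
\begin{itemize}
\item each emitter of color $b$ to $h_b$, with strength
$1/\sqrt{s_b}$;
\item $h_a$ to $h_r$ for $a<r$, with strength $2\sigma$;
\item $(a,a)$ to $(a,b)$ for $a<b<r$, with strength
$g\sqrt{s_as_b}$, where $g>0$ is small.
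\end{itemize}
This matrix is irreducible. Couplings of the last two kinds cancel
in the sum
\begin{equation}\label{certificate}
\eta^2\sum_{\text{emitters}}q_i+\sum_{\text{collectors}}q_i
=-2\xi\sum_{b=1}^r\ \sum_{i\text{ of color }b}
\Big|\eta z_i-\frac{z_{h_b}}{\sqrt{s_b}}\Big|^2 .
\end{equation}
It vanishes exactly when $M=KZK^T$ with $Z\succeq0$, where $K$ has
the row $e_b^T/\sqrt{s_b}$ at each emitter of color $b$ and the row
$\eta e_b^T$ at $h_b$. For such $M$,
\begin{align*}
q_{(a,b)}&=-2\sigma Z_{bb}/s_b+2gZ_{ab}&&(a<b<r),\\
q_{(a,a)}&=-2\sigma Z_{aa}/s_a-2g\textstyle\sum_{a<b<r}Z_{ab}
&&(a<r),\\
q_i&=-2\sigma Z_{rr}/s_r&&(i\text{ of color }r),\\
q_{h_a}&=2\sigma\eta^2(Z_{aa}-2Z_{ar})&&(a<r).
\end{align*}
At $Z=H$ all these numbers are nonpositive if $g$ is small. Define
$p_i(0)=-q_i(KHK^T)$ for $i<n$, and $p_n(0)=0$. By
(\ref{equalities}) and (\ref{certificate}), $KHK^T$ is a maximizer,
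and every maximizer has the form $KZK^T$ with the same $q_i$,
$i<n$.

These values determine $Z$. The third equation gives $Z_{rr}$. The
sums
\begin{displaymath}
\sum_{b=a}^{r-1}q_{(a,b)}=-2\sigma\sum_{b=a}^{r-1}Z_{bb}/s_b
\end{displaymath}
give the other diagonal entries. The first and fourth equations
then give the off-diagonal entries. So $Z=H$, and the maximizer has
rank $r$.
\end{proof}

The almost total loss in Theorem \ref{main}, on the other hand,
cannot occur beyond rank one under uniform relaxation.

\begin{proposition}\label{ranktwo}
If $A+A^T=-2\xi I$, $p(0)=e_s$ with $s\neq n$, and $\E=1-\epsilon$,
then $\E_{2,1}\geq1-2n^2\epsilon^{1/(n-1)}$.
\end{proposition}

\begin{proof}
Scale $A$ so that $\xi=1$. We may assume that the stated bound is
positive, so $0<\epsilon<1/2$. A maximizer $M$ has
$\tr M\leq\epsilon/2$. Apply (\ref{cut}) to $M$ and use
$2|M_{ij}|\leq M_{ii}+M_{jj}$. It follows that every cut separating
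$s$ from $n$ contains a coupling of modulus at least
$1/(n\epsilon)$.

Put $\kappa=\epsilon^{-1/(n-1)}$. Let $\ell_k$ be the distance from
$s$ to $n$ in the graph of couplings of modulus at least
$\mu_k=\kappa^{-k}/(n\epsilon)$. Then
$n-1\geq\ell_0\geq\ell_1\geq\dots\geq1$, so $\ell_k=\ell_{k+1}$ for
some $k\leq n-2$. A shortest path $s=i_0,\dots,i_\ell=n$ at level
$k$ is also shortest at level $k+1$. All its chords therefore have
modulus less than $\mu_k/\kappa$.

Let $\delta=1/\mu_k+n/\kappa\leq2n/\kappa$, so that $n\delta<1$.
Assign the zero vector to sites off the path. Along the path
choose, one after another, vectors in $\R^2$ of squared length
$1/(2\mu_k)$ such that
\begin{displaymath}
2a_{i_ji_{j-1}}\,z_{i_j}\cdot z_{i_{j-1}}=1-j\delta,
\qquad j=1,\dots,\ell .
\end{displaymath}
This is possible since $|a_{i_ji_{j-1}}|\geq\mu_k$. Relaxation and
chords together contribute at most $\delta$ in modulus to each
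$q_i$. Hence $q_s\geq-1$, $q_i\geq0$ for $i\neq s$, and
$q_n\geq1-n\delta$.
\end{proof}

\section{Conclusion}

The rank-one conjecture of \cite{SK} holds in all systems with $n$
sites only when $n\leq3$. The worst-case rank is $\rho(n)$, even
under uniform relaxation. When correlated relaxation is allowed,
one direction fewer can turn an almost complete transfer into
almost none. Simple optimal controls can therefore be guaranteed
only under further assumptions. Among assumptions on the coupling
graph, bounded treewidth is exactly what bounds the rank, and for
$n\geq4$ the absence of cycles is exactly what bounds the number of
constant pieces. Our examples with large gaps use widely separated
rates. We have not determined the worst gap when the ratio of the
largest coupling to the smallest relaxation rate is prescribed.

\end{document}
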